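# Minimal Modeling Filters for Random Covariance Windows: The Sharp Exponent of Degree Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every positive covariance window $c_0,c_1,\dots,c_n$ is matched by a shaping filter of degree at most $n$, while a count of parameters suggests that degree $n/2$ might suffice. We determine how much of this gap can typically be recovered. If a real scalar window with $c_0=1$ is drawn uniformly from the set of positive windows then, with probability tending to one, the least degree of a matching filter is
$$n-n^{\sqrt2-1/2+o(1)}.$$
More generally, for the density proportional to $(\det T_n)^{\lambda-1}$, where $T_n$ is the Toeplitz matrix and $\lambda\ge 1/2$ is fixed, the exponent is $1-(3-2\sqrt2)/(2\lambda)$. The lower bound on the degree comes from an inequality, valid for every window, involving the maximum entropy spectrum. The upper bound comes from a construction of filters which match the window exactly.

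**Key words.** rational covariance extension, partial stochastic realization, positive degree, maximum entropy, Schur parameters, random moment sequences

**AMS subject classifications.** 30E05, 42C05, 60G35, 93B15, 93E12

## 1. Introduction.

In [4, 5] Byrnes, Gusev, and Lindquist showed that each shaping filter of degree at most $n$ matching a window $c_0,\dots,c_n$ can be computed from its zeros by convex optimization. The underlying parameterization was conjectured by Georgiou [11], who proved its existence part, and was established in [7]. These filters have degree exactly $n$ unless poles and zeros cancel. Since a filter of degree $d$ has $2d+1$ parameters, one might hope that a good choice of zeros would bring the degree down to about $n/2$.

The problem of the least degree goes back to Kalman [13]. The closest earlier result known to us is that of Byrnes and Lindquist [6], who proved that every degree between $n/2$ and $n$ is minimal on some open set of windows; see also [10, 17]. That result does not say how large these sets are. Here we prove that, outside a vanishing fraction of the volume, the number of states that can be saved is $n^{\sqrt2-1/2+o(1)}$, where $\sqrt2-1/2=0.914\ldots$.

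In section 2 we state the theorem and set the notation. In section 3 we prove a deterministic inequality. It shows that few states can be saved if the Toeplitz matrix has moderate norm and the maximum entropy spectrum is concentrated in high peaks. In section 4 we apply it to random windows, using the known independence of their Schur parameters [8, 14].

The converse takes more work. In section 5 we find many exceptional frequencies, near which a lossless function associated with the window looks like a single pole. The growth of orthogonal polynomials with rotation invariant complex Schur parameters has been studied in [1, 9, 16]. Our parameters are real, and we prove the estimates we need directly. We borrow three methods: summation by parts for Prüfer phases [15], the truncated second moment method [3], and the Jitomirskaya–Last comparison [12].

In section 6 we insert into Schur's parameterization a function of degree $R$ tuned to these frequencies. This adds $R$ poles, but it places $2R$ poles far enough from the unit circle that they can be traded for zeros. Section 7 contains concluding remarks.

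## 2. The Positive Degree of a Covariance Window.

A *window* is a real sequence $c=(c_0,\dots,c_n)$ whose Toeplitz matrix $T_n=(c_{|j-k|})_{j,k=0}^n$ is positive definite. A spectral density $\Phi$ *matches* $c$ if
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}\Phi(e^{i\theta})\,d\theta=c_k,\qquad k=0,\dots,n. \tag{2.1}$$
The *positive degree* $d(c)$ is the least $d$ for which $c$ is matched by $\Phi=|\sigma/a|^2$, where $\sigma$ and $a$ are real polynomials of degree at most $d$ with no zeros on the unit circle. By reflecting zeros, $\sigma/a$ can always be made stable and minimum-phase.

THEOREM 2.1 (see [6]). *One always has $d(c)\le n$. For each integer $p$ with $n/2\le p\le n$, there is a nonempty open set of windows on which $d(c)=p$.*

The windows with $c_0=1$ form a bounded convex subset of $\mathbb R^n$. Let $\mathbb P_\lambda$ be the probability measure on this set with density proportional to $(\det T_n)^{\lambda-1}$, so that $\mathbb P_1$ is normalized volume. Our main result is the following.

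THEOREM 2.2. *Fix $\lambda\ge1/2$, and set $\alpha=(3-2\sqrt2)/(2\lambda)$. For every $\epsilon>0$,*
$$\mathbb P_\lambda\left\{n^{1-\alpha-\epsilon}\le n-d(c)\le n^{1-\alpha+\epsilon}\right\}\to1\qquad\text{as }n\to\infty .$$
*In particular, the exponent for uniformly distributed windows is $1-\alpha=\sqrt2-1/2$.*

We shall use some standard facts on orthogonal polynomials [18]. A window determines orthonormal polynomials $\varphi_0,\dots,\varphi_n$. The reversed polynomials $\varphi_k^*(z)=z^k\varphi_k(1/z)$ have no zeros in the closed unit disc, and
$$\begin{bmatrix}\varphi_{k+1}\\ \varphi_{k+1}^*\end{bmatrix}=A(\gamma_k,z)\begin{bmatrix}\varphi_{k}\\ \varphi_{k}^*\end{bmatrix},\qquad A(\xi,z)=\frac1{\sqrt{1-\xi^2}}\begin{bmatrix}z&-\xi\\-\xi z&1\end{bmatrix}, \tag{2.2}$$
where $\gamma_0,\dots,\gamma_{n-1}\in(-1,1)$ are the Schur parameters. On the circle, put
$$\Phi_k=|\varphi_k|^{-2},\qquad K=\sum_{k=0}^n|\varphi_k|^2 .$$
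Then $\Phi_k$ is the maximum entropy density matching $c_0,\dots,c_k$. We also put
$$B=\frac{z\varphi_n}{\varphi_n^*},\qquad H=\frac{1+B}{1-B}. \tag{2.3}$$
Here $B$ is a Blaschke product of degree $n+1$. The function $H$ has positive real part in the open disc, is imaginary on the circle, and satisfies $H(1/z)=-H(z)$.

The next lemma is a form of Schur's classical parameterization.

LEMMA 2.3. *Let $Y$ be a real rational function which is analytic and has positive real part on the closed unit disc. Then*
$$\Phi_Y=\frac{4\operatorname{Re}Y}{|(\varphi_n^*-z\varphi_n)(H+Y)|^2} \tag{2.4}$$
*is finite and positive on the circle and matches $c$.*

*Proof.* With $u=(Y-1)/(Y+1)$ we have $|u|<1$ and
$$\Phi_Y=\Phi_n\frac{1-|u|^2}{|1-uB|^2}=\Phi_n+2\operatorname{Re}\frac{z^{n+1}u}{(\varphi_n^*)^2(1-uB)} .$$
The last fraction is analytic in the closed disc and vanishes to order at least $n+1$ at the origin. □

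Throughout, we write
$$v=\frac1{2\lambda}\le1,\qquad s=\sqrt2-1,\qquad\text{so that}\qquad\alpha=vs^2=v(1-2s). \tag{2.5}$$
"With high probability" means with probability tending to one. Constants may depend on $\lambda$. All $o(1)$ terms have deterministic bounds, uniform in the indices and frequencies involved.

## 3. A Lower Bound from the Maximum Entropy Solution.

The following bound can be evaluated from the window alone.

THEOREM 3.1. *For every window $c$ and every $M>0$,*
$$n+1-d(c)\le\frac1{2\pi}\int_{\{\Phi_n<M\}}K\Phi_n\,d\theta+\frac{(n+1)\|T_n\|}{M}. \tag{3.1}$$

Equality holds for white noise with $c_0=M=1$.

*Proof.* Let $\Phi$ be a matching density with a filter of degree $d=d(c)$, and define $c_k$ for all $k$ by (2.1). We work in $L^2(\Phi\,d\theta/2\pi)$. Let $Z$ be the compression of multiplication by $z^{n+1}$ to the space $\mathcal P_n$ of polynomials of degree at most $n$. Then $Z$ is a contraction. Since $\langle Zz^j,z^{n-k}\rangle=c_{j+k+1}$, Kronecker's theorem gives $\operatorname{rank}Z\le d$.

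For $|\tau|=1$, the polynomial $\Pi_\tau=z\varphi_n-\tau\varphi_n^*$ has $n+1$ simple zeros $x_0,\dots,x_n$ on the circle, namely the solutions of $B=\tau$. Let $e_j$ be the normalized reproducing kernel of $\mathcal P_n$ at $x_j$. By the Christoffel–Darboux formula, $e_j$ is a multiple of $\Pi_\tau/(z-x_j)$, and
$$|e_j(z)|^2=\frac{|\Pi_\tau(z)|^2}{K(x_j)\Phi_n(x_j)\,|z-x_j|^2}. \tag{3.2}$$
Hence the $e_j$ form an orthonormal basis, which gives the Szegő quadrature formula
$$\|p\|^2=\sum_{j=0}^n\frac{|p(x_j)|^2}{K(x_j)},\qquad p\in\mathcal P_n. \tag{3.3}$$
Letting $z\to x_j$ in (3.2), and noting that $\tau$ is arbitrary, we also obtain $|B'|=K\Phi_n$ on the circle.

Let $I=\{j:\Phi_n(x_j)\ge M\}$. The matrix $(\bar x_j^{\,n+1}\langle Ze_j,e_k\rangle)_{j,k\in I}$ is a contraction of rank at most $d$, so the real part of its trace is at most $d$. That is,
$$d\ge|I|-\frac12\sum_{j\in I}\|(z^{n+1}-x_j^{n+1})e_j\|^2. \tag{3.4}$$
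For fixed $z$ on the circle, $(z^{n+1}-x^{n+1})/(z-x)$ is a polynomial in $x$ with $n+1$ unimodular coefficients. Therefore (3.3) gives
$$\sum_{j=0}^n\frac1{K(x_j)}\left|\frac{z^{n+1}-x_j^{n+1}}{z-x_j}\right|^2\le(n+1)\|T_n\| .$$
Combining this with (3.2) and (3.4), we find
$$n+1-d\le\#\{j:\Phi_n(x_j)<M\}+\frac{(n+1)\|T_n\|}{2M}\|\Pi_\tau\|^2 .$$
Now average over $\tau$. The mean of $\|\Pi_\tau\|^2$ is 2. By the substitution $\tau=B(e^{i\theta})$, the mean of the counting term is the first term on the right of (3.1). □

## 4. Random Schur Parameters.

Say that a random variable $\xi\in(-1,1)$ has *index* $m$ if its density is proportional to $(1-\xi^2)^{\lambda m-1}$. It is then symmetric, with $\mathrm E\xi^2=v/m+O(m^{-2})$ and $\mathrm E\xi^4=O(m^{-2})$.

Let $c_0=1$ and $r_k=\prod_{j<k}(1-\gamma_j^2)$. The map from $(\gamma_0,\dots,\gamma_{n-1})$ to $(c_1,\dots,c_n)$ is triangular with Jacobian $r_0\cdots r_{n-1}$, and $\det T_n=r_0\cdots r_n$. Thus, under $\mathbb P_\lambda$, *the Schur parameters are independent, and $\gamma_k$ has index $n-k$.* We shall also read them backward: $\beta_m=-\gamma_{n-m}$ has index $m$.

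For $|z|=1$, a product $W$ of matrices $A(\xi,z)$ preserves the form $[U]=|U^{(1)}|^2-|U^{(2)}|^2$ on $\mathbb C^2$. Moreover, $|\det W|=1$, so $\|W^{-1}\|=\|W\|$.

A *string* is a finite sequence $\xi_1,\xi_2,\dots$ of independent variables whose indices $m_1,m_2,\dots$ are consecutive integers, increasing or decreasing. Apply the matrices $A(\xi_j,e^{i\theta})$ successively to a nonzero vector with $[U]=0$. Step $j$ multiplies the squared norm by $e^{-X_j}$, where
$$X_j=\log\frac{1-\xi_j^2}{|1-\xi_jb_j|^2},\qquad b_{j+1}=e^{i\theta}\frac{b_j-\xi_j}{1-\xi_jb_j},\qquad |b_j|=1, \tag{4.1}$$
and $b_1=e^{i\theta}U^{(1)}/U^{(2)}$. Primes will denote the same quantities at a second frequency $\theta'$. Set
$$\Lambda(a)=v(a^2-a),\qquad\Delta=\min\left\{|\sin\theta|,\ |\sin\theta'|,\ \left|\sin\tfrac{\theta+\theta'}2\right|,\ \left|\sin\tfrac{\theta-\theta'}2\right|\right\}.$$

LEMMA 4.1. *Fix $C_0$. Let $a_j,a_j'$ be deterministic real sequences, bounded by $C_0$ in absolute value, which change value at most $C_0$ times. There is an $m_0$ such that the following estimates hold, uniformly in $b_1,b_1'$, for strings whose least index $m_*$ is at least $m_0$. First,*
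$$\log\mathrm E\{e^{a_jX_j}\mid\xi_1,\dots,\xi_{j-1}\}=\frac{\Lambda(a_j)+v(a_j^2+a_j)\operatorname{Re}b_j^2}{m_j}+O(m_j^{-2}). \tag{4.2}$$
*Second, if $m_*\Delta\ge1$, then*
$$\log\mathrm E\exp\sum_j(a_jX_j+a_j'X_j')=\sum_j\frac{\Lambda(a_j)+\Lambda(a_j')}{m_j}+O\left(\frac1{m_*\Delta}\right). \tag{4.3}$$
*If all $a_j'$ vanish, one may take $\Delta=|\sin\theta|$.*

*Proof.* Suppose that $f(0)=0$, that $f$ has four bounded derivatives on $[-\frac12,\frac12]$, and that $e^{f(\xi)}\le C(1-\xi^2)^{-C}$. If $\xi$ has large index $m$, then
$$\log\mathrm Ee^{f(\xi)}=\frac v{2m}\left(f''(0)+f'(0)^2\right)+O(m^{-2}). \tag{4.4}$$
This follows from Taylor's formula and symmetry, since the contribution of $|\xi|>\frac12$ is exponentially small.

Now $X_j=2\xi_j\operatorname{Re}b_j+\xi_j^2(\operatorname{Re}b_j^2-1)+O(|\xi_j|^3)$. Conditionally on the past, the right side of (4.4) for $f=a_jX_j+a_j'X_j'$ is therefore
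$$\frac{\Lambda(a_j)+\Lambda(a_j')}{m_j}+\frac v{m_j}\operatorname{Re}\sum_\chi p_{\chi,j}\,\chi(b_j,b_j')+O(m_j^{-2}). \tag{4.5}$$
Here $\chi$ runs over the monomials $b^2,\ b'^2,\ bb',\ b\bar b'$, with respective coefficients $a_j^2+a_j,\ a_j'^2+a_j',\ 2a_ja_j',\ 2a_ja_j'$. This proves (4.2).

If $\xi_j=0$, step $j$ multiplies $\chi$ by a constant $\omega_\chi$ with $|1-\omega_\chi|\ge2\Delta$. Define
$$G_j=\frac v{m_j}\operatorname{Re}\sum_\chi\frac{p_{\chi,j}\,\chi}{1-\omega_\chi},\qquad D_j=G_j(b_{j+1},b_{j+1}')-G_j(b_j,b_j').$$
At $\xi_j=0$, the quantity $D_j$ is the negative of the middle term of (4.5). Moreover, $D_j$ is $O(1/(m_j\Delta))$, as are its first four derivatives in $\xi_j$ on $[-\frac12,\frac12]$. Applying (4.4) again, we get
$$\log\mathrm E\{e^{a_jX_j+a_j'X_j'+D_j}\mid\xi_1,\dots,\xi_{j-1}\}=\frac{\Lambda(a_j)+\Lambda(a_j')}{m_j}+O\left(\frac1{m_j^2\Delta}\right).$$
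Except at the boundedly many changes of $a_j,a_j'$, we have $\sup|G_{j+1}-G_j|=O(1/(m_j^2\Delta))$. Summation by parts thus gives $\sum_jD_j=O(1/(m_*\Delta))$ for every outcome, and (4.3) follows by successive conditioning. If all $a_j'$ vanish, only $\chi=b^2$ occurs. □

We also need a cruder estimate which is uniform in the frequency. Let $k_0=\lceil\exp((\log n)^{3/4})\rceil$, and note that $k_0=n^{o(1)}$.

LEMMA 4.2. *There is a deterministic $L=n^{o(1)}$ for which the following holds with high probability. For every string of consecutive $\gamma$'s or consecutive $\beta$'s whose indices fill an interval $(j,k]$ with $k\le k_0(j+1)$, the corresponding product $W(z)$ satisfies $\max_{|z|=1}\|W(z)\|\le L$.*

*Proof.* Fix a positive integer $q$, and first consider strings with all indices at least $m_0=m_0(q)$. Apply (4.2) with $a_j=-q$ to the orthogonal initial vectors $(1,\pm1)^{\mathsf T}$. This gives $\mathrm E\|W(e^{i\theta})\|^{2q}\le C_qk_0^{C_q}=n^{o(1)}$.

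Each entry $p$ of $W$ is a polynomial of degree at most $n$, so $\max|p|^{2q}\le\frac{qn+1}{2\pi}\int|p|^{2q}d\theta$. There are $O(n^2)$ strings. By Markov's inequality, with high probability all the norms in question are at most $n^{2/q}$.

The product of the norms of the factors with index below $m_0$ does not depend on $\theta$, and its law does not depend on $n$. Including these factors, we get the bound $n^{3/q}$ with high probability. Finally, let $q\to\infty$ slowly. □

On the event of Lemma 4.2,
$$\|T_n\|\le2L^2,\qquad\max_{|z|=1}|\log\Phi_n|\le(\log n)^2 \tag{4.6}$$
for large $n$. For the first bound, split a coefficient vector into two halves to get $\|T_n\|\le2\|T_{\lfloor n/2\rfloor}\|\le2\max\Phi_{\lfloor n/2\rfloor}\le 2L^2$. For the second, split the recursion (2.2) into $O(\log n)$ dyadic blocks.

We can now prove one half of Theorem 2.2.

PROPOSITION 4.3. *For $\lambda\ge1/2$ and $\epsilon>0$, with high probability $n-d(c)\le n^{1-\alpha+\epsilon}$.*

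*Proof.* Take $M=n^\alpha$ in (3.1). By (4.6), the second term is at most $n^{1-\alpha+o(1)}$. The first is at most
$$\frac{M^s}{2\pi}\sum_{l=0}^n\int_{-\pi}^\pi\Phi_{n-l}^{-s}\,(\Phi_n/\Phi_{n-l})^{1-s}\,d\theta . \tag{4.7}$$
The integrand has the form $\exp\sum a_jX_j$ for the string $\gamma_0,\dots,\gamma_{n-1}$, with $a_j=-s$ at indices above $l$ and $a_j=1-s$ at the others.

Omitting the terms with index below $m_0$ changes the integrand by at most the factor $\prod_{m<m_0}(1+|\beta_m|)/(1-|\beta_m|)$, which is bounded in probability. For the remaining indices below $1/|\sin\theta|$ we use (4.2), noting that
$$v|a_j^2+a_j|\le(1-s)(2-s)<0.93 .$$
For the larger indices we use (4.3). Since $\Lambda(1-s)=-vs(1-s)$ and $\Lambda(-s)-\Lambda(1-s)=2vs$, the modified integrand has expectation at most
$$C|\sin\theta|^{-0.93}\,n^{-vs(1-s)}\left(\frac n{l+1}\right)^{2vs}.$$
As $2vs<1$, integration and summation show that (4.7) is bounded in probability by a multiple of $n^{1+\alpha s-vs(1-s)}$. This exponent equals $1-\alpha$, because $s^2+2s=1$. □

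## 5. Exceptional Frequencies.

The function $H$ is governed by the Schur parameters in reverse order. Put
$$W_{j,k}(z)=A(\beta_k,z)\cdots A(\beta_{j+1},z),\qquad\begin{bmatrix}\psi_k\\ \psi_k^*\end{bmatrix}=W_{0,k}\begin{bmatrix}1\\1\end{bmatrix},\qquad\Psi_k(\theta)=|\psi_k(e^{i\theta})|^{-2}.$$
Fix a small $\eta>0$. Let $N=\lceil n^{1-2\eta}\rceil$ and $J=[\pi/3,\pi/2]$, and define the profile
$$g(k)=\begin{cases}k^{-\alpha},&1\le k\le N,\\ N^{-\alpha}\,k/N,&k\ge N,\end{cases} \tag{5.1}$$
with $g(0)=1$. The first branch determines how many frequencies we obtain. The second will produce the poles used in section 6.

PROPOSITION 5.1. *There is a constant $C_1=C_1(\lambda)$ such that, for each sufficiently small $\eta>0$, with high probability there are $r\ge n^{1-\alpha-C_1\eta}$ frequencies $\theta_1,\dots,\theta_r\in J$ which satisfy, for every $j$,*
$$\Psi_k(\theta_j)=g(k)\,n^{o(1)},\qquad0\le k\le n, \tag{5.2}$$
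$$\sum_{l\ne j}(N|\theta_j-\theta_l|)^{\alpha-1}\le n^{-\eta}. \tag{5.3}$$

*Proof.* Let $X_m=\log(\Psi_m/\Psi_{m-1})$. Set $a_m=s$ for $m\le N$ and $a_m=\lambda+\frac12$ for $m>N$. The derivative $\Lambda'(a_m)$ equals $-\alpha$ and $1$, respectively, which are the logarithmic slopes of $g$. Also
$$a_m\Lambda'(a_m)-\Lambda(a_m)=va_m^2, \tag{5.4}$$
which equals $\alpha$ and $\rho:=v(\lambda+\frac12)^2$, respectively. Define
$$Z_{j,k}(\theta)=\exp\sum_{j<m\le k}\left(a_mX_m(\theta)-\frac{\Lambda(a_m)}m\right),\qquad Z=Z_{k_0,n}.$$
Let $\mathcal K$ consist of $k_0$, $N$, $n$, and the powers of two between $k_0$ and $n$. Let $\mathcal E$ be the set of $\theta\in J$ for which the sums
$$S_k(\theta)=\sum_{k_0<m\le k}\left(X_m(\theta)-\frac{\Lambda'(a_m)}m\right)$$
satisfy $|S_k|\le(\log n)^{2/3}$ for all $k\in\mathcal K$. On the event of Lemma 4.2, every $\theta\in\mathcal E$ satisfies (5.2). We shall select the frequencies using the random measure $d\nu=Z1_{\mathcal E}\,d\theta$.

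By (4.3), $\mathrm EZ(\theta)=1+o(1)$ and $\mathrm E\{Ze^{hS_k}\}\le\exp(h^2\log n+o(1))$ for $|h|\le1$. Taking $h=\pm\frac12(\log n)^{-1/3}$ gives
$$\mathrm E\{Z(\theta);\ \theta\notin\mathcal E\}\le C\log n\,\exp\left(-\tfrac14(\log n)^{1/3}\right)=o(1).$$
Hence $\mathrm E\nu(J)\to|J|$.

Next let $p(\theta,\theta')=\mathrm E\{(Z1_{\mathcal E})(\theta)\,(Z1_{\mathcal E})(\theta')\}$ and $u=|\theta-\theta'|$. Note that $\Delta\ge u/4$ on $J\times J$. We claim that, with $L_1=\exp(C(\log n)^{2/3})$,
$$p(\theta,\theta')\le\begin{cases}1+o(1),&u\ge k_0^{-1/2},\\ CL_1u^{-\alpha},&u\ge4/N,\\ CL_1N^\alpha n^{2\rho\eta},&\text{always.}\end{cases} \tag{5.5}$$
The first bound follows from (4.3). For $\theta'\in\mathcal E$, identity (5.4) gives $Z(\theta')\le L_1N^\alpha n^{2\rho\eta}$, which proves the third.

For the second bound, let $k$ be the least element of $\mathcal K$ with $k\ge4/u$. Then $k\le N$, and either $k=k_0$ or $k\le8/u$. By (5.4), $Z_{k_0,k}(\theta')\le CL_1u^{-\alpha}$ for $\theta'\in\mathcal E$. It remains to note that $\mathrm E\{Z(\theta)Z_{k,n}(\theta')\}=O(1)$. This follows by applying (4.3) conditionally to the steps after $k$, where $k\Delta\ge1$, and then with one frequency to the steps up to $k$.

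If $\eta$ is so small that $2\rho\eta<(1-2\eta)(1-\alpha)$, then (5.5) shows that the integral of $p$ over $u<k_0^{-1/2}$ is $o(1)$. Thus $\mathrm E\nu(J)^2\le|J|^2+o(1)$, and $\nu(J)\to|J|$ in probability.

Finally, let $Q(u)=\min\{1,(Nu)^{\alpha-1}\}$. By (5.5),
$$\mathrm E\iint Q(|\theta-\theta'|)\,d\nu\,d\nu\le N^{\alpha-1}n^{2\rho\eta+o(1)}.$$
With high probability, the same double integral for the probability measure $\nu/\nu(J)$ is therefore at most $N^{\alpha-1}n^{(2\rho+1)\eta}$. For such a window, draw $\lfloor N^{1-\alpha}n^{-(2\rho+3)\eta}\rfloor$ independent points from $\nu/\nu(J)$. Each sum $\sum_{l\ne j}Q(|\theta_j-\theta_l|)$ has mean at most $n^{-2\eta}$, so for some outcome at least half of these sums are at most $n^{-\eta}$. Keep those points. Their sums are less than one, so the truncation in $Q$ is inactive and (5.3) holds. □

To pass from $\Psi_k$ to $H$, we use a version of the comparison of Jitomirskaya and Last [12].

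LEMMA 5.2. *Let $x=e^{i\theta}$ and $1\le k\le n$, and put $S=\sum_{j<k}\|W_{j,k}(x)\|^2$ and $t=1/(4S)$. Then*
$$\frac{k^2}{64S^2}\le\frac{\Psi_k(\theta)}{\operatorname{Re}H((1-t)x)}\le\frac{64S^2}{k^2}.$$

*Proof.* Let $z=(1-t)x$, and put
$$U_0=\frac{(1,B(z))^{\mathsf T}}{1-B(z)},\qquad U_j=W_{0,j}(z)U_0 .$$
Then $[U_0]=\operatorname{Re}H(z)$. By (2.2) and induction, $U_j$ is proportional to $(1,\,z\varphi_{n-j}/\varphi_{n-j}^*)^{\mathsf T}$, so $[U_j]\ge0$. Consequently,
$$[U_j]-[U_{j+1}]=(1-|z|^2)|U_j^{(1)}|^2\ge\tfrac t2\|U_j\|^2. \tag{5.6}$$
Put $V_j=W_{j,k}(x)U_j$ and $P=\operatorname{diag}(1,0)$. Since $A(\xi,z)=A(\xi,x)(I-tP)$,
$$V_{j+1}=V_j-t\,W_{j,k}(x)PW_{j,k}(x)^{-1}V_j .$$
Hence $\|V_j-V_0\|\le(e^{tS}-1)\|V_0\|\le\frac12\|V_0\|$, and so $\|U_j\|\ge\|V_0\|/(2\|W_{j,k}(x)\|)$. Summing (5.6) and using the Cauchy–Schwarz inequality, we obtain
$$\operatorname{Re}H(z)\ge\frac t8\,\frac{k^2}S\|V_0\|^2=\frac{k^2}{32S^2}\|V_0\|^2. \tag{5.7}$$

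Write $V_0=(p,q)^{\mathsf T}$, so that $|p|^2-|q|^2=\operatorname{Re}H(z)$. The vectors $U_0$ and $(1,1)^{\mathsf T}$ have determinant one, so $|p\psi_k^*(x)-q\psi_k(x)|=1$. It follows that
$$|p|-|q|\le\Psi_k(\theta)^{1/2}\le|p|+|q| .$$
By (5.7), $(|p|+|q|)/(|p|-|q|)\le64S^2/k^2$, which gives both bounds. □

COROLLARY 5.3. *On the event of Lemma 4.2, every frequency $\theta$ satisfying (5.2) also satisfies*
$$\operatorname{Re}H((1-t)e^{i\theta})=g(1/t)\,n^{o(1)},\qquad1/n\le t\le1. \tag{5.8}$$

*Proof.* For each $k$, choose an orthonormal basis of $\mathbb C^2$ whose first vector is proportional to $(\psi_k,\psi_k^*)^{\mathsf T}$ at $e^{i\theta}$. In these bases $W_{j,k}$ is upper triangular, with diagonal entries of modulus $(\Psi_j/\Psi_k)^{\pm1/2}$.

Split $(j,k]$ into $O(\log n)$ dyadic blocks. The corner entry of $W_{j,k}$ is a sum with one term for each block $(l,l']$, of modulus at most
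$$(\Psi_{l'}/\Psi_k)^{1/2}\,L\,(\Psi_l/\Psi_j)^{1/2}=n^{o(1)}\frac{g(l)}{\sqrt{g(j)g(k)}} .$$
Now $g(l)\le\max\{g(j),g(k)\}$, and the logarithmic slopes of $g$ lie in $[-1,1]$. Thus
$$\|W_{j,k}\|^2\le n^{o(1)}\frac{k+1}{j+1},$$
and $k\le S\le kn^{o(1)}$ in Lemma 5.2. That lemma gives $\operatorname{Re}H=g(k)n^{o(1)}$ at a point of the radius whose distance from the circle is $n^{o(1)}/k$. Taking $k=\lfloor1/t\rfloor$ and applying Harnack's inequality proves (5.8). □

## 6. Construction of Filters of Lower Degree.

The remaining argument is deterministic.

PROPOSITION 6.1. *Fix a sufficiently small $\eta>0$. Suppose that $c$ satisfies (4.6) and that $\theta_1,\dots,\theta_r\in J$ satisfy (5.3) and (5.8). Then, for large $n$,*
$$d(c)\le n+1-\frac{2r}{(\log n)^4}.$$

We prepare the proof with three lemmas. It is convenient to pass to the upper half-plane by setting
$$z=\frac{1+i\zeta}{1-i\zeta},\qquad F(\zeta)=iH(z),\qquad x_j=\tan(\theta_j/2).$$
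Then $F$ is a real odd rational function which maps the upper half-plane into itself. The point $x_j+it$ corresponds to a point at bounded hyperbolic distance from $(1-t)e^{i\theta_j}$. Hence, by (5.8) and symmetry,
$$\operatorname{Im}F(\pm x_j+it)=g(1/t)\,n^{o(1)},\qquad1/n\le t\le1. \tag{6.1}$$

The first lemma says that, near many of these points and on a common scale, $F$ looks like a constant plus a single pole.

LEMMA 6.2. *There are numbers $\delta\in[n^{\eta-1},1/N]$ and $\kappa=g(1/\delta)n^{o(1)}$, and a symmetric set of $R\ge2r/(\log n)^4$ of the points $\pm x_j$, with the following properties. Relabel these points $x_1,\dots,x_R$, and put $y_j=\operatorname{Re}F(x_j+i\delta)$ and $\mu=\kappa/\delta$. Then*
$$F(x_j+\delta\xi)=y_j+\kappa\left(-1/\xi+o(1)\right)\quad\text{for }|\xi-i|\le\tfrac12, \tag{6.2}$$
$$\sum_{l\ne j}\frac{\delta}{|x_j-x_l|}=o(1),\qquad\sum_{l\ne j}\frac{|y_j-y_l|}{|x_j-x_l|}=o(\mu). \tag{6.3}$$

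*Proof.* By the Herglotz representation, $h_j(t)=t\operatorname{Im}F(x_j+it)$ is nondecreasing. By (5.1) and (6.1), it equals $N^{-1-\alpha}n^{o(1)}$ throughout $[n^{\eta-1},1/N]$. This interval contains $\eta\log_2n-O(1)$ dyadic scales. Hence it contains a power of two $\delta_j$ with
$$h_j(2\delta_j)/h_j(\delta_j)=1+o(1).$$
Classify the points by $\delta_j$ and by the value of $\log h_j(\delta_j)$ to within $1/\log n$. There are at most $(\log n)^4$ classes. Keep the largest, together with its mirror image. These points have a common $\delta$, and $\operatorname{Im}F(x_j+i\delta)=\kappa(1+o(1))$ for a common $\kappa$.

The functions $(F(x_j+\delta\xi)-y_j)/\kappa$ are self-maps of the upper half-plane and form a normal family. Any limit $f$ as $n\to\infty$ has $f(i)=i$ and $\operatorname{Im}f(2i)=\frac12$. This forces equality in the Schwarz–Pick lemma, so $f(\xi)=-1/\xi$. This proves (6.2).

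Since $N^{\alpha-1}\le n^{-\eta}$ for small $\eta$, (5.3) gives
$$\sum_{l\ne j}(N|x_j-x_l|)^{\alpha-1}\le Cn^{-\eta} \tag{6.4}$$
for the symmetric set. In particular $N|x_j-x_l|\ge1$ for large $n$, and therefore $\sum_{l\ne j}\delta/|x_j-x_l|\le Cn^{-\eta}$.

Join $x_j+i\delta$ to $x_l+i\delta$ by two vertical segments and a horizontal segment at height $\min\{1,|x_j-x_l|\}$. Integrate the inequality $|F'|\le\operatorname{Im}F/\operatorname{Im}\zeta$ along this path. By (6.1) and Harnack's inequality,
$$|y_j-y_l|\le n^{o(1)}\left(\kappa+|x_j-x_l|^\alpha\right).$$
By (6.4), the second sum in (6.3) is thus at most $n^{-\eta+o(1)}(\mu+N^{1-\alpha})$. This is $o(\mu)$, because $\mu=N^{-1-\alpha}\delta^{-2}n^{o(1)}\ge N^{1-\alpha}n^{-o(1)}$. □

Note that $R=O(N)=o(n)$, since the points are $1/N$-separated. Let $D_j$ be the image in the $z$-plane of the disc $|\zeta-x_j+i\delta|\le\delta/2$. These discs are disjoint, lie outside the unit circle, and are permuted by conjugation.

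The next lemma obtains two zeros of $H+Y$ for each unit of degree of $Y$.

LEMMA 6.3. *There is a function $Y$ as in Lemma 2.3, of degree at most $R$, such that $H+Y$ is analytic on each $D_j$, has exactly two zeros there counted with multiplicity, and satisfies $|H+Y|\ge\kappa/7$ on $\partial D_j$.*

*Proof.* We use a barycentric formula and its Loewner matrix; cf. [2]. With $t_j=1/(\zeta-x_j)$, set
$$G(\zeta)=\frac{\mu-\sum_jy_jt_j}{\sum_jt_j}.$$
This is a real odd rational function of degree at most $R$. Let $\Gamma$ be the symmetric matrix with
$$\Gamma_{jl}=-\frac{y_j-y_l}{x_j-x_l}\quad(j\ne l),$$
whose diagonal is chosen so that every row sum is $\mu$. By (6.3), $\Gamma$ is strictly diagonally dominant with positive diagonal, and hence positive definite.

Multiply the identity $(x_j-x_l)t_j\bar t_l=(\zeta-\bar\zeta)t_j\bar t_l+t_j-\bar t_l$ by $\Gamma_{jl}$ and sum. The result is
$$\operatorname{Im}\left\{\Big(\mu-\sum_jy_jt_j\Big)\sum_l\bar t_l\right\}=\operatorname{Im}\zeta\,\sum_{j,l}\Gamma_{jl}t_j\bar t_l .$$
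Thus $G$ is analytic with $\operatorname{Im}G>0$ in the upper half-plane. For $|\zeta-x_j|\le2\delta$, (6.3) also gives
$$G(\zeta)+y_j=\frac{\mu+\sum_{l\ne j}(y_j-y_l)t_l}{\sum_lt_l}=\mu(\zeta-x_j)(1+o(1)).$$
Adding (6.2) and reflecting in the real axis, we obtain
$$(F+G)(x_j+\delta\xi)+2i\kappa=\kappa\left(\frac{(\xi+i)^2}{\xi}+o(1)\right),\qquad|\xi+i|\le\tfrac12. \tag{6.5}$$
The function $(\xi+i)^2/\xi$ has a double zero at the center of this disc, and its modulus on the boundary is at least $\frac16$.

Now $Y_0(z)=2\kappa-iG(\zeta)$ is a real rational function with positive real part in the open unit disc, and $H+Y_0=-i(F+G+2i\kappa)$. Take $Y(z)=Y_0(\varrho z)$ with $\varrho<1$ sufficiently close to one. The claims follow from (6.5) and Rouché's theorem. □

The zeros just found are zeros of the denominator in (2.4). Their distance from the circle is of order $\delta$, which is much larger than $1/n$. This allows us to cancel them by a polynomial which is almost constant on the circle.

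LEMMA 6.4. *Let $\omega$ be a real monic polynomial of degree $2R$ with two zeros in each $D_j$. There is a real polynomial $p$ of degree at most $n$, divisible by $\omega$ and depending continuously on $\omega$, such that*
$$|p-1|\le2\sqrt n\,\exp(-n^{\eta/2})\quad\text{on the unit circle.} \tag{6.6}$$

*Proof.* Let $z_1,\dots,z_{2R}$ be the reciprocals of the zeros of $\omega$, and let $\Theta=\sum\Theta_kz^k$ be the Blaschke product with these zeros. For large $n$ we have $\delta/3\le1-|z_l|\le6\delta$. By (6.3), an arc of length $\delta$ contains the arguments of at most two of the $z_l$. On the circle $|z|=1+\delta/6$, therefore,
$$\log|\Theta(z)|^2\le\sum_l\frac{(|z|^2-1)(1-|z_l|^2)}{|1-\bar z_lz|^2}=O(1).$$
Since $\delta n\ge n^\eta$, Cauchy's estimate gives $\sum_{k>n}|\Theta_k|\le\tau:=\exp(-n^{\eta/2})$. Hence the function
$$e(z)=z^n-\Theta(z)\sum_{k\le n}\bar\Theta_kz^{n-k}$$
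satisfies $\|e\|_\infty\le\tau$, and $e\equiv z^n$ modulo $\Theta\mathcal H^2$, where $\mathcal H^2$ is the Hardy space of the disc.

Any $f\in\mathcal H^2$ can be written as $f_0+z^nf_1$ with $\deg f_0<n$. Then $f\equiv f_0+ef_1$ and $\|ef_1\|_2\le\tau\|f\|_2$. Iterating from $f=e$ produces a polynomial $q$ of degree less than $n$ such that $\|q\|_2\le2\tau$ and $\prod_l(z-z_l)$ divides $z^n-q$.

Among all polynomials of degree less than $n$ with this divisibility property, let $q$ now be the one of least norm. It is real by uniqueness. It depends continuously on $\omega$, since it is the least-norm solution of a continuously varying linear system of full rank $2R$. The polynomial $p(z)=1-z^nq(1/z)$ has the required properties. □

*Proof of Proposition 6.1.* Keep $Y$ fixed, and let $c'$ range over the cube
$$\mathcal C=\{c'\in\mathbb R^{n+1}:\ |c_k'-c_k|\le\exp(-n^{\eta/3}),\ 0\le k\le n\}.$$
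By (4.6), the values of $\Phi_n$, and hence the eigenvalues of $T_n$, lie between $\exp(-(\log n)^2)$ and $\exp((\log n)^2)$. Thus every $c'\in\mathcal C$ is a window.

The coefficient vector of $\varphi_n^*$ is the first column of $T_n^{-1}$ divided by the square root of its first entry. Replacing $c$ by $c'$ therefore changes $B$ by at most $\exp(-n^{\eta/3}+O((\log n)^2))$ on the circle, and so also in the disc. We have $|1-B(z)|\ge1-|z|$ in the disc, $H(1/z)=-H(z)$, and $\delta,\kappa\ge1/n$. It follows that $H$ changes by $o(\kappa)$ on the discs $D_j$.

From now on, form $\varphi_n$, $H$, and $\Phi_Y$ from $c'$. By Lemma 6.3 and Rouché's theorem, $H+Y$ still has two zeros in each $D_j$. The monic polynomial $\omega$ with these zeros is real and depends continuously on $c'$.

Write $Y=Y_1/Y_2$ in lowest terms, with real $Y_1$ and $Y_2$. By the Fejér–Riesz theorem, $4\operatorname{Re}(Y_1\bar Y_2)=|\sigma|^2$ on the circle for a real polynomial $\sigma$ of degree at most $R$. By Lemma 2.3, $c'$ is matched by $\Phi_Y=|\sigma/a|^2$, where
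$$a=Y_2(\varphi_n^*+z\varphi_n)+Y_1(\varphi_n^*-z\varphi_n)=Y_2(\varphi_n^*-z\varphi_n)(H+Y).$$
The polynomial $a$ has degree at most $n+1+R$ and is divisible by $\omega$. Neither $\sigma$ nor $a$ vanishes on the circle.

Take $p$ from Lemma 6.4, and put
$$\tilde\Phi=|p|^2\Phi_Y=\left|\frac{\sigma\cdot(p/\omega)}{a/\omega}\right|^2 .$$
The numerator has degree at most $n-R$, the denominator has degree at most $n+1-R$, and neither vanishes on the circle. So the window $\tilde c(c')$ of $\tilde\Phi$ has positive degree at most $n+1-R$. It depends continuously on $c'$ and, by (6.6),
$$|\tilde c_k(c')-c_k'|\le c_0'\max_{|z|=1}\left||p|^2-1\right|\le\exp(-n^{\eta/3}).$$
Consequently, $c'\mapsto c+c'-\tilde c(c')$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\tilde c(c')=c$. Hence $d(c)\le n+1-R$. □

*Proof of Theorem 2.2.* The upper bound on $n-d(c)$ is Proposition 4.3. For the lower bound, choose $\eta$ small enough for Propositions 5.1 and 6.1 and such that $C_1\eta<\epsilon$. By Lemma 4.2, Proposition 5.1, and Corollary 5.3, the hypotheses of Proposition 6.1 hold with high probability, with $r\ge n^{1-\alpha-C_1\eta}$. Therefore $n-d(c)\ge n^{1-\alpha-\epsilon}$ with high probability. □

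## 7. Conclusions and Further Directions.

Every matching filter of degree at most $n$ arises from the convex optimization problem of [4, 5] for some choice of zeros. Theorem 2.2 therefore describes how far that choice can lower the degree. For large $n$, outside a vanishing fraction of the normalized windows, some choice of zeros produces more than $n^{0.914}$ pole-zero cancellations, and no choice produces $n^{0.915}$. In particular, the windows which require the full degree $n$ have vanishing relative volume. So do those which admit degree $(1-\epsilon)n$, for any fixed $\epsilon>0$.

These conclusions are asymptotic and concern real scalar windows distributed according to $\mathbb P_\lambda$ with $\lambda\ge1/2$. They do not apply to windows generated by a fixed system of low order, although Theorem 3.1 holds for every window. We have not treated $\lambda<1/2$, nor determined the factor $n^{o(1)}$. Finally, the construction in section 6 ends with a fixed point argument, and we have not shown that filters with the optimal exponent can be computed in polynomial time.
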